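# Translating ReLU Graph Neural Networks into Modal Logic Whenever Possible

Claude

*Autonomous unpublished manuscript*

## Abstract

Nunn, Sälzer, Schwarzentruber and Troquard translate graph neural networks (GNNs) with integer weights and truncated ReLU into the modal logic $K^\#$. No translation can cover all ReLU networks, since some have no equivalent formula. We give a translation that covers all those that have one. It handles rational weights and arbitrary piecewise linear activations. It runs in polynomial time for bounded activations and in exponential time in general, and an exponential blow-up is unavoidable. Deciding whether an equivalent formula exists is coNEXPTIME-complete. For graded modal logic, we obtain the same complexity and a doubly exponential translation, whose blow-up is again unavoidable.

## 1 Introduction

A graph neural network (GNN) classifies the vertices of a graph by passing numbers along its edges. An equivalent logical formula explains this classification on all graphs at once, and can be handed to a satisfiability solver. One would therefore like to know which GNNs have such a formula, and how to find it.

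Barceló et al. [2020] proved that a GNN expressible in first-order logic (FO) is expressible in graded modal logic (GML). Their argument does not construct the formula. Nunn et al. [2024] introduced the stronger logic $K^\#$ and gave a polynomial-time translation for GNNs with integer weights and truncated ReLU. Benedikt, Lu and Tan [2026] cover rational weights and eventually constant activations, by enumerating the possible feature vectors. Both translations rely on the features taking finitely many values.

This property fails for the ordinary ReLU, $\max(0,x)$. The existence of a formula then depends on the weights.

**Example 1.** In a social network, define the *surplus* of a user as $\mathrm{ReLU}(\#p-\#q)$, where $\#p$ and $\#q$ count the painters and the poets that the user follows. One GNN accepts a user if the surpluses of the people they follow add up to at least 2. Its messages are unbounded, but it is equivalent to
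$$\#(\#p-\#q\ge1)+\#(\#p-\#q\ge2)\ge2 .$$
A second GNN compares the same total with the number of people followed. It distinguishes infinitely many surpluses and has no equivalent formula.

**Overview of the Main Contributions.** We work in the setting of Nunn et al.: finite directed graphs, Boolean labels, and sums over successors. We allow rational weights and all piecewise linear activations, and prove the following.

- One algorithm produces an equivalent $K^\#$ formula for **every GNN that has one**, in exponential time. For bounded activations it always succeeds, in polynomial time (Theorem 1). This contains the GNN-to-logic theorem of Nunn et al.
- An equivalent GML formula can be computed in doubly exponential time for every FO-expressible GNN (Theorem 2). This makes the theorem of Barceló et al. constructive in our setting.
- Both blow-ups are necessary for ReLU networks, up to the polynomial in the top exponent (Theorem 3).
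- For each of the two logics, deciding whether a GNN has an equivalent formula is coNEXPTIME-complete (Theorem 4).

The translation rounds very large quantities to $\pm\infty$. It must then add $+\infty$ and $-\infty$ coming from different successors. We show that, if the GNN has any equivalent formula, it is correct to order the successors and keep the first infinite value.

**Outline.** Sections 2 and 3 present the networks and the logic. Section 4 gives the translations and the lower bounds on their size. Section 5 treats the decision problem. Section 6 discusses earlier work, and Section 7 lists open questions.

## 2 Background on GNNs

A *graph* $G=(V,E,\ell)$ is finite and directed. The *label* $\ell(u)$ is the 0/1 vector of truth values at $u$ of the propositions read by the network. A *piecewise linear function* is given by a partition of $\mathbb R$ into finitely many intervals with rational endpoints, and a rational affine function on each. It need not be continuous.

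**Definition 1.** A *GNN* $\mathcal A$ with $L\ge1$ layers computes $x_0(u)=\ell(u)$ and
$$x_t(u)=\vec\sigma_t\Big(x_{t-1}(u)C_t+\sum_{uv\in E}x_{t-1}(v)A_t+b_t\Big),\qquad 1\le t\le L .$$
Here $C_t,A_t,b_t$ are rational, and $\vec\sigma_t$ applies a piecewise linear function to each component. The GNN accepts $(G,u)$ if $x_L(u)$ satisfies a given rational linear inequality. We write $[[\mathcal A]]$ for the set of accepted pairs. The GNN is *bounded* if all its activations are bounded functions.

Layers with $A_t=0$ provide feedforward networks as combination functions. Throughout, $n$ is the bit size of $\mathcal A$. *Exponential* means at most $2^{\mathrm{poly}(n)}$ in absolute value, and *doubly exponential* means at most $2^{2^{\mathrm{poly}(n)}}$. The polynomials never depend on $\mathcal A$.

**Integer states.** Let $Q$ be the product of all denominators in $\mathcal A$, and put $X_t=Q^{2t}x_t$. The argument of $\vec\sigma_t$, multiplied by $Q^{2t-1}$, is
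$$Z_t(u)=X_{t-1}(u)\,QC_t+\sum_{uv\in E}X_{t-1}(v)\,QA_t+Q^{2t-1}b_t. \tag{1}$$
On a piece $z\mapsto\alpha z+\beta$, the corresponding component satisfies $X_t=Q\alpha Z_t+Q^{2t}\beta$. Hence all $X_t$ and $Z_t$ are integer vectors.

**Trees.** Trees are finite, with edges directed away from the root, and are evaluated at the root. An *$h$-tree* has height at most $h$. An *$h$-forest* is a finite, possibly empty, multiset of $h$-trees. We write $f+g$ for the union of forests, and $a(f)$ for the tree with root label $a$ and children $f$. The unravellings of $(G,u)$ are
$$U_0(u)=\ell(u)(\emptyset),\qquad U_{h+1}(u)=\ell(u)\Big(\sum_{uv\in E}U_h(v)\Big).$$
By induction on $t$, the state $x_t(u)$ equals the state $x_t$ at the root of $U_h(u)$ whenever $h\ge t$. So $\mathcal A$ accepts $(G,u)$ iff it accepts $U_L(u)$.

The *value* of a tree $T$ is $s(T)=(|T|,X_0,\dots,X_L)\in\mathbb Z^d$, where $|T|$ counts vertices and the states are taken at the root. The dimension $d$ is polynomial. The value of a forest is the sum of the values of its trees.

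**Lemma 1.** *For each label $a$ there is a map $F_a:\mathbb Z^d\to\mathbb Z^d$ with $s(a(f))=F_a(s(f))$. In exponential time one can partition $\mathbb Z^d$ into cells on which $F_a$ is affine, each given by polynomially many inequalities $w\cdot y\ge c$. Acceptance of a tree $T$ is an inequality $w_*\cdot s(T)\ge c_*$. All these coefficients are exponential integers. Finally, $\|s(T)\|_\infty\le H_0|T|$ for an exponential $H_0$.*

*Proof.* The label gives $X_0$, and $s(f)$ supplies the sums in (1). This defines $F_a$. Choose a piece for each neuron, in one of at most $n^n$ ways. All $Z_t$ and $X_t$ then become integer affine functions of $y$. Their coefficients are exponential, because each of the at most $n$ layers contributes an exponential factor. The cell requires each neuron's argument to lie in the chosen piece. Over the integers, strict inequalities can be made non-strict. The acceptance condition is scaled in the same way.

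For some exponential $H_1$ we have
$$\|X_t(u)\|_\infty\le H_1\Big(1+\|X_{t-1}(u)\|_\infty+\sum_{uv\in E}\|X_{t-1}(v)\|_\infty\Big).$$
Induction gives $\|X_t\|_\infty\le(3H_1)^t|T|$ at the root of $T$. ∎

## 3 The Logic $K^\#$

### 3.1 Syntax and Semantics

The formulas and expressions of $K^\#$ are
$$\varphi::=p\mid\neg\varphi\mid\varphi\vee\varphi\mid\xi\ge0,\qquad \xi::=c\mid1_\varphi\mid\#\varphi\mid\xi+\xi\mid c\times\xi,$$
with integers $c$ in binary. At a vertex, $1_\varphi$ is the truth value of $\varphi$, and $\#\varphi$ counts the successors satisfying $\varphi$. We write $[[\varphi]]$ for the set of pairs $(G,u)$ satisfying $\varphi$. As in Nunn et al., formulas are DAGs that may share subformulas but not expressions.

GML is the fragment whose inequalities have the form $\#\varphi\ge k$. It is contained in FO, and hence in monadic second-order logic (MSO). A GNN is *definable* in a logic if some formula of that logic is equivalent to it on all graphs.

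### 3.2 Computing with Formulas

A Boolean circuit is a DAG formula. Hence a computation of $t$ steps on the truth values of given formulas can be carried out by $\mathrm{poly}(t)$ new nodes, constructed in time $\mathrm{poly}(t)$.

Formulas $\beta_i,\beta_i'$ *store* an integer $z(u)$ if their truth values at $u$ are the binary digits of $\max(z(u),0)$ and $\max(-z(u),0)$. Then $z(u)$ and $\sum_{uv\in E}z(v)$ are the values of the expressions
$$\sum_i2^i(1_{\beta_i}-1_{\beta_i'})\qquad\text{and}\qquad\sum_i2^i(\#\beta_i-\#\beta_i'). \tag{2}$$
For $z\in\mathbb Z\cup\{\pm\infty\}$ and an integer $M\ge1$, put $[z]_M=\max(-M,\min(M,z))$.

**Lemma 2.** *Given an expression $\xi$, one can construct formulas storing $[\xi]_M$. The cost is polynomial in $\log M$ and in the length of $\xi$, not counting the formulas to which $\xi$ refers.*

*Proof.* Let $k$ be least with $2^k>2M$. For $i=k-1,\dots,0$, put
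$$\eta_i:=\Big(\xi+M-\sum_{i<j<k}2^j\,1_{\eta_j}\ge2^i\Big),$$
with a new copy of $\xi$ each time. These are the binary digits of $\max(0,\min(2^k-1,\xi+M))$. A circuit computes $[\xi]_M$ from them. ∎

### 3.3 Contexts

For $0\le h<L$, an *$h$-context* $\mathcal C$ consists of labels $a_h,\dots,a_{L-1}$ and forests $e_h,\dots,e_{L-1}$, where $e_i$ is an $i$-forest. It turns an $h$-forest $f$ into the $L$-tree
$$\mathcal C[f]=a_{L-1}\big(e_{L-1}+\cdots+a_{h+1}(e_{h+1}+a_h(e_h+f))\cdots\big).$$
The context *separates* $f$ and $g$ if $\mathcal A$ accepts exactly one of $\mathcal C[f]$ and $\mathcal C[g]$. Write $f\sim_hg$ if no $h$-context separates them. For $L$-trees, $T\sim_LT'$ means that both or neither are accepted. By definition, for $h<L$ and every $h$-forest $e$,
$$f\sim_hg\quad\text{implies}\quad f+e\sim_hg+e\ \text{ and }\ a(f)\sim_{h+1}a(g). \tag{3}$$

We say that $\mathcal A$ has *finite tree index* if, for every $h<L$, the $h$-trees fall into finitely many classes of $\sim_h$. It has *finite forest index* if this holds for the $h$-forests.

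**Lemma 3.** *A $K^\#$-definable GNN has finite tree index. An MSO-definable GNN has finite forest index.*

*Proof.* Let $\varphi$ be a $K^\#$ formula. In any tree, replace a subtree by one whose root satisfies the same subformulas of $\varphi$. By induction along the path to the root, no subformula changes its truth value at an ancestor. So if $\varphi$ defines $\mathcal A$ and has $k$ subformulas, there are at most $2^k$ classes of $h$-trees.

For an MSO formula of quantifier rank $q$, consider forests with their roots marked. They have finitely many rank-$q$ types. A winning strategy for the duplicator in the $q$-round MSO game on $f$ and $g$ extends to $\mathcal C[f]$ and $\mathcal C[g]$ by playing the identity on the context. ∎

## 4 Correspondence

Our main result is the following.

**Theorem 1.** *There is an algorithm that maps every GNN $\mathcal A$ with $L$ layers to a $K^\#$ formula $\varphi_{\mathcal A}$ of modal depth at most $L$, with these properties.*

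*(a) If $\mathcal A$ is bounded, it runs in polynomial time and $[[\varphi_{\mathcal A}]]=[[\mathcal A]]$.*

*(b) It always runs in exponential time, and $[[\varphi_{\mathcal A}]]=[[\mathcal A]]$ whenever $\mathcal A$ has finite tree index. In particular, this equality holds whenever $\mathcal A$ is $K^\#$-definable.*

### 4.1 From Bounded GNNs to Logic

*Proof of Theorem 1(a).* We store the components of $X_t$ by induction on $t$. The propositions store $X_0$. By (1) and (2), each component $Z$ of $Z_t$ is an expression of polynomial length over the formulas storing $X_{t-1}$.

A bounded activation is constant on its unbounded pieces. So, for an exponential $M$ independent of $t$, the corresponding component of $X_t$ is an exponential integer computable in polynomial time from $[Z]_M$. Lemma 2 and a circuit store it. Each neuron adds polynomially many nodes, and one last inequality expresses acceptance. ∎

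### 4.2 Profiles

We prove part (b) in three steps.

1. We describe a tree by linear measurements of its value, some of which may be infinite.
2. We show that very large measurements can be rounded to infinity (Lemma 7).
3. We compute a description of a tree from descriptions of its children (Lemma 8).

Put $W_L=\{w_*\}$. For $h<L$, let $W_h$ consist of

- the vectors $w$ in the inequalities defining the cells of all maps $F_a$, and
- the vectors $\Lambda^{\top}w$, where $w\in W_{h+1}$ and $y\mapsto\Lambda y+\kappa$ is the affine map of a cell.

Each step multiplies the number of vectors, and their largest entry, by an exponential factor. So these sets have exponential size and exponential entries, and are computable in exponential time.

An *$h$-profile* is a map $\pi:W_h\to\mathbb Z\cup\{\pm\infty\}$. The profile of an $h$-forest $f$ is $\pi_f(w)=w\cdot s(f)$. Limits and truncations of profiles are taken pointwise. If $\pi_k\to\pi$, then for each $M$ we have $[\pi_k]_M=[\pi]_M$ for all large $k$.

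**Definition 2.** An $h$-profile $\pi$ *describes* an $h$-tree $T$ if there are $h$-trees $T_k\sim_hT$ with $\pi_{T_k}\to\pi$.

Every tree is described by its own profile. If an $L$-profile $\pi$ describes $T$, then $T$ is accepted iff $\pi(w_*)\ge c_*$.

**Lemma 4.** *For every $h$-context $\mathcal C$ there is an $M$ such that acceptance of $\mathcal C[f]$ depends only on $[\pi_f]_M$. Consequently, two $h$-trees described by the same profile are $\sim_h$-equivalent.*

*Proof.* Put
$$z_h=s(f),\qquad z_{i+1}=F_{a_i}(z_i+s(e_i)). \tag{4}$$
Acceptance means $w_*\cdot z_L\ge c_*$. By downward induction on $i$, splitting into cells at each step, this is a Boolean combination of inequalities $w\cdot z_i\ge c$ with $w\in W_i$. Take $M$ larger than all $|c|$ occurring for $i=h$. For the consequence, fix a context and apply this to late members of the two sequences given by Definition 2. ∎

The number $M$ depends on the context, and the contexts can be arbitrarily large. To find one rounding threshold for all of them, we use semilinear sets.

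Write $P^*$ for the set of finite sums of elements of $P$, including 0. For an integer $\nu\ge2$, a set $S\subseteq\mathbb Z^m$ has *norm at most $\nu$* if it is a union of sets $b+P^*$ with $\{b\}\cup P\subseteq\{-\nu,\dots,\nu\}^m$. Unions and Cartesian products preserve this property.

**Lemma 5.** *Let $S\subseteq\mathbb Z^m$ have norm at most $\nu$. Let $w_1,\dots,w_r\in\mathbb Z^m$ and $c_1,\dots,c_r\in\mathbb Z$ have entries of absolute value at most $H\ge1$. Put $K=(2+2mH\nu(2\nu+1)^m)^r$.*

*(a) $S^*$ has norm at most $\nu(2\nu+1)^m$.*

*(b) The image of $S$ under an integer affine map with coefficients bounded by $H$ has norm at most $(m+1)H\nu$.*

*(c) The set $\{x\in S: w_i\cdot x\ge c_i\text{ for all }i\}$ has norm at most $\nu K$.*

*(d) Let $B\ge(r+1)K$, $\theta\ge1$ and $x\in S$, and suppose that no $|w_i\cdot x|$ lies in $(\theta,B\theta]$. Then there is a vector $\delta$ with $x+k\delta\in S$ for all $k\in\mathbb N$, such that $w_i\cdot\delta=0$ if $|w_i\cdot x|\le\theta$, and $w_i\cdot\delta$ has the same nonzero sign as $w_i\cdot x$ otherwise.*

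The proof is in the appendix.

From now on, $\mathcal X$ denotes either the set of $h$-trees or the set of $h$-forests, for some $h<L$. Let $\mathrm{Sep}(\mathcal X)$ be the set of tuples
$$(s(f),s(g),s(e_h),\dots,s(e_{L-1}))$$
such that $f,g\in\mathcal X$ are separated by a context with forests $e_h,\dots,e_{L-1}$.

**Lemma 6.** *The sets $s(\mathcal X)$ and $\mathrm{Sep}(\mathcal X)$ have doubly exponential norm.*

*Proof.* Let $R_h$ be the set of values of $h$-trees, with $R_{-1}=\emptyset$. The values of $h$-forests form $R_h^*$, and $R_h=\bigcup_aF_a(R_{h-1}^*)$. Thus $R_h$ is a union of affine images of intersections of $R_{h-1}^*$ with cells. By Lemmas 1 and 5(a–c), each level multiplies the logarithm of the norm bound by $\mathrm{poly}(n)$. After at most $n$ levels, this logarithm is exponential.

Now fix the labels of a context, the cells visited by the two runs (4), and which of the two runs accepts. These choices amount to polynomially many inequalities with exponential coefficients on
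$$s(\mathcal X)^2\times R_h^*\times\dots\times R_{L-1}^*,$$
a set of polynomial dimension. The set $\mathrm{Sep}(\mathcal X)$ is the union over all choices, so Lemma 5(c) applies. ∎

Fix $B=2^{2^{n^c}}$, with an absolute constant $c$ large enough that Lemma 5(d) applies, for every $\mathcal X$, in two cases:

- to $s(\mathcal X)$, with the vectors of $W_h$;
- to $\mathrm{Sep}(\mathcal X)$, with the $2|W_h|$ linear forms that apply some $w\in W_h$ to the first or the second component.

Such a $c$ exists because a doubly exponential number raised to an exponential power is doubly exponential. Put $r=\max_h|W_h|$ and $N=B^{r+1}+1$. Then $N$ is doubly exponential too.

The *gap* of a profile $\pi$ is the least $j\ge0$ such that no $|\pi(w)|$ lies in $(B^j,B^{j+1}]$. By the pigeonhole principle, $j\le r$. The profile $\mathrm{round}(\pi)$ keeps the entries of absolute value at most $B^j$, and replaces each other entry by the infinity of its sign. It has the same gap as $\pi$, and it depends only on $[\pi]_N$.

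**Lemma 7.** *Suppose that $\mathcal X$ falls into finitely many classes of $\sim_h$.*

*(a) If $f,g\in\mathcal X$ and $\mathrm{round}(\pi_f)=\mathrm{round}(\pi_g)$, then $f\sim_hg$.*

*(b) If $\mathcal X$ is the set of $h$-trees and $\pi$ describes $T\in\mathcal X$, then $\mathrm{round}(\pi)$ describes $T$.*

*Proof.* (a) Finitely many contexts suffice to separate the classes. By Lemma 4, there is an $M$ such that members of $\mathcal X$ with the same $M$-truncated profile are equivalent. We need no bound on $M$.

Suppose that a context separates $f$ and $g$. Their profiles have the same gap $j$. Apply Lemma 5(d), with $\theta=B^j$, to the corresponding tuple of $\mathrm{Sep}(\mathcal X)$. We obtain $f_k\not\sim_hg_k$ in $\mathcal X$ such that $\pi_{f_k}$ and $\pi_{g_k}$ both converge to $\mathrm{round}(\pi_f)$. For large $k$ their $M$-truncations agree, a contradiction.

(b) First let $\pi=\pi_T$, with gap $j$. Lemma 5(d), applied to $s(T)$ with $\theta=B^j$, gives $h$-trees $T_k$ of value $s(T)+k\delta$. The small entries of their profiles stay fixed, and the others move away from zero. Hence $\pi_{T_k}\to\mathrm{round}(\pi_T)$, and $\mathrm{round}(\pi_{T_k})=\mathrm{round}(\pi_T)$ for all $k$. By (a), $T_k\sim_hT$, as required.

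For a general $\pi$, Definition 2 gives $T'\sim_hT$ with $[\pi_{T'}]_N=[\pi]_N$. Then $\mathrm{round}(\pi)=\mathrm{round}(\pi_{T'})$ describes $T'$, and hence $T$. ∎

We add profiles by the rule
$$(\pi\oplus\pi')(w)=\begin{cases}\pi(w)&\text{if }\pi(w)=\pm\infty,\\ \pi(w)+\pi'(w)&\text{otherwise.}\end{cases}$$
In an iterated sum, each entry is the first infinite summand if there is one, and the ordinary sum if there is none. The empty sum is zero.

An $h$-profile $\rho$ *lies in* a cell if $\rho(w)\ge c$ for every inequality $w\cdot y\ge c$ of that cell. If $\rho$ lies in exactly one cell of $F_a$, with affine map $y\mapsto\Lambda y+\kappa$, define the $(h+1)$-profile
$$a(\rho)(w)=\rho(\Lambda^\top w)+w\cdot\kappa .$$
Otherwise put $a(\rho)=0$.

**Lemma 8.** *Let $h<L$, and let $\pi_1,\dots,\pi_m$ describe the $h$-trees $T_1,\dots,T_m$. Then $a(\pi_1\oplus\dots\oplus\pi_m)$ describes $a(T_1+\dots+T_m)$.*

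*Proof.* Suppose that $\pi_{f_k}\to\pi$ and $\pi_{g_k}\to\pi'$ for two sequences of forests. Choose $i_k\ge k$ such that $|\pi_{f_{i_k}}(w)|\ge k+|\pi_{g_k}(w)|$ for every $w$ with $\pi(w)$ infinite. Then the profiles of $f_{i_k}+g_k$ converge to $\pi\oplus\pi'$.

Iterating this and using (3), we obtain forests $f_k\sim_hT_1+\dots+T_m$ whose profiles converge to $\rho=\pi_1\oplus\dots\oplus\pi_m$. For large $k$, the vector $s(f_k)$ satisfies exactly the same cell inequalities as $\rho$. So $\rho$ lies in exactly one cell of $F_a$, and this cell contains $s(f_k)$ for all large $k$. For $w\in W_{h+1}$ we then have
$$w\cdot s(a(f_k))=(\Lambda^\top w)\cdot s(f_k)+w\cdot\kappa\ \longrightarrow\ a(\rho)(w).$$
Finally, $a(f_k)\sim_{h+1}a(T_1+\dots+T_m)$ by (3). ∎

Different orders of the children may give different profiles, but all of them describe the same tree. We will use an order that a formula can handle.

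### 4.3 From GNNs to Logic

*Proof of Theorem 1(b).* The *pattern* of an $h$-profile is the vector in $\{-1,0,1\}^{W_h}$ that records the signs of its infinite entries and is 0 elsewhere. Let
$$\Gamma_h=\{(\operatorname{sgn}(w\cdot z))_{w\in W_h}:z\in\mathbb R^d\}.$$
These are the faces of an arrangement of at most $r$ hyperplanes in $\mathbb R^d$. Hence $|\Gamma_h|\le\sum_{i\le d}2^i\binom ri\le(2r+1)^d$, which is exponential. We list $\Gamma_h$ in exponential time by adding one vector $w$ at a time and testing each extended sign vector by linear programming. Fix a linear order on $\Gamma_h$.

If $\pi$ describes a tree through a sequence $T_k$, then its pattern belongs to $\Gamma_h$. Indeed, take $z=s(T_{k'})-s(T_k)$, where the finite entries have stabilised from $k$ on and $k'$ is sufficiently large.

*The computation.* For each vertex $u$ and each $h<L$, we define $h$-profiles $\pi_h^u$ and $\rho_h^u$.

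- The profile $\pi_0^u$ is that of the leaf $U_0(u)$.
- To define $\rho_h^u(w)$, consider those $\gamma\in\Gamma_h$ with $\gamma(w)\ne0$ that are the pattern of $\pi_h^v$ for some successor $v$. If there are any, take the first and put $\rho_h^u(w)=\gamma(w)\cdot\infty$. Otherwise, let $\rho_h^u(w)$ be the sum of the finite entries $\pi_h^v(w)$ over all successors $v$.
- For $h+1<L$, put $\pi_{h+1}^u=\mathrm{round}(\ell(u)(\rho_h^u))$.

The formula $\varphi_{\mathcal A}$ will express
$$\ell(u)(\rho_{L-1}^u)(w_*)\ge c_*. \tag{5}$$

*Correctness.* Assume finite tree index. We claim that $\pi_h^u$ describes $U_h(u)$. This is clear for $h=0$. If it holds for $h$, then the patterns of all successors belong to $\Gamma_h$. So $\rho_h^u$ is the $\oplus$-sum of the profiles $\pi_h^v$, sorted by pattern. By Lemma 8, $\ell(u)(\rho_h^u)$ describes $U_{h+1}(u)$. If $h+1<L$, Lemma 7(b) completes the induction step. If $h+1=L$, it follows that (5) holds iff $U_L(u)$ is accepted, that is, iff $(G,u)\in[[\mathcal A]]$.

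*The formula.* For each $w\in W_h$, two formulas indicate whether $\pi_h^u(w)$ is $+\infty$ or $-\infty$. Further formulas store its finite value, or 0 if it is infinite. Finite entries are doubly exponential, so exponentially many formulas suffice. For $h=0$, a circuit computes them from the label.

Given the formulas for level $h$, a conjunction $\chi_\gamma$ says that the pattern is $\gamma$, and $\#\chi_\gamma\ge1$ says that some successor has this pattern. By (2), the sum of the successors' finite entries at $w$ is an expression of exponential length.

Choose a doubly exponential $N'$ larger than all numbers $N+|c_*|+|c|+|w\cdot\kappa|$, where $c$ and $\kappa$ come from cells and $w\in\bigcup_iW_i$. Lemma 2 and a circuit give formulas storing $[\rho_h^u]_{N'}$. Together with the label, this truncation determines the cell of $\rho_h^u$ and the $N$-truncation of $\ell(u)(\rho_h^u)$. It therefore determines $\pi_{h+1}^u$, and at the last level it determines the truth of (5). These computations take exponential time, so circuits of exponential size perform them.

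Each level adds exponentially many nodes and one to the modal depth. The construction itself does not use the assumption of finite index. ∎

Nunn et al. [2024, Theorems 1 and 3] translate $K^\#$ formulas in polynomial time into GNNs with integer weights and truncated ReLU, and show that $K^\#$ satisfiability is PSPACE-complete. Combining these results with Theorem 1 gives the following.

**Corollary 1.** *If a GNN is equivalent to any bounded GNN, then an equivalent GNN with integer weights and truncated ReLU can be computed in exponential time. For bounded $\mathcal A$, the four problems of Nunn et al. (equality, both inclusions, and nonempty intersection of $[[\mathcal A]]$ and $[[\varphi]]$) are PSPACE-complete.*

### 4.4 From GNNs to Graded Modal Logic

**Theorem 2.** *From a GNN $\mathcal A$ one can compute in doubly exponential time a GML formula that is equivalent to $\mathcal A$ whenever $\mathcal A$ has finite forest index. In particular, it is equivalent to $\mathcal A$ whenever $\mathcal A$ is definable in GML, FO or MSO.*

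*Proof.* Assume finite forest index, which implies finite tree index. Let $T$ be an $h$-tree with $h<L$, and write $kT$ for the forest of $k$ copies of $T$. Each $w\cdot s(T)$ is an integer, so $[\pi_{kT}]_N=[\pi_{NT}]_N$ for $k\ge N$. Lemma 7(a), applied to forests, gives $kT\sim_hNT$.

By Lemma 4, trees described by the same profile are equivalent. Using (3), we may therefore delete all but $N$ of the trees described by a given profile without changing the class of a forest.

Modify the computation of Section 4.3 so that $\rho_h^u$ uses at most $N$ successors $v$ for each value of $\pi_h^v$. By the previous paragraph and (3), the profile $\ell(u)(\rho_h^u)$ still describes $U_{h+1}(u)$. So the correctness proof carries over.

There are doubly exponentially many possible values $\pi$ of $\pi_h^v$, each recognised by a conjunction $\chi_\pi$. The next level now depends only on the label and on the formulas $\#\chi_\pi\ge k$ with $1\le k\le N$. It is computable from them in doubly exponential time. Replacing this computation by a circuit at each level gives the GML formula. The last assertion follows from Lemma 3. ∎

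### 4.5 Lower Bounds

Write $\#\#p$ for the sum of $\#p$ over the successors of a vertex. This is not an expression of $K^\#$, but ReLU layers can compute it. They can also copy nonnegative numbers, and evaluate a test $z\ge0$ on an integer as $\mathrm{ReLU}(z+1)-\mathrm{ReLU}(z)$. Boolean connectives are special cases of such tests.

Let $P_i$ be the tree whose root satisfies no proposition and has $i$ children, all leaves labelled $\mathit{red}$.

**Theorem 3.** *For every $m\ge1$ there is a GML-definable ReLU GNN $\mathcal A_m$ of size $O(m)$ such that every equivalent $K^\#$ formula has at least $2^m$ subformulas, and every equivalent GML formula has at least $2^{2^m}$ subformulas.*

*Proof.* We use repeated squaring. Take propositions $p_i,q_i,r_i$ for $i=1,2$, and put $\alpha=\#p_1+\#p_2$ and $\beta=\#q_1+\#q_2$. A vertex is *tidy* if it does not satisfy $r_1\wedge r_2$, and has $\#p_i=\#q_i=0$ unless it satisfies $r_i$.

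A vertex is *$0$-good* if $\beta=2\alpha$. It is *$(j+1)$-good* if

- all its successors are tidy;
- for $i=1,2$, exactly one successor $v_i$ satisfies $r_i$, and $v_i$ is $j$-good;
- $\alpha=\#\#p_1$, $\ \#\#q_1=\#\#p_2$ and $\#\#q_2=\beta$.

By tidiness, $\#\#p_i=\alpha(v_i)$ and $\#\#q_i=\beta(v_i)$. By induction, a $j$-good vertex therefore has $\beta=2^{2^j}\alpha$.

Conversely, for all $j,k$ and $i$ there is a tree with a tidy, $j$-good root labelled $r_i$ and with $\alpha=k$. Give the root $k$ leaves labelled $p_i$, then $2^{2^j}k$ leaves labelled $q_i$, and, if $j>0$, two subtrees supplied by induction.

Let $\mathcal A_m$ accept the $m$-good vertices with $\alpha=1$ and $\#\#\mathit{red}=\#\mathit{blue}\le\beta$. It needs constant width, constant weights and $O(m)$ layers.

For a fixed $k$, each of the conditions $\alpha=k$, $\beta=k$ and $\#\#p=k$ is expressible in GML, by listing the finitely many ways to obtain the sum. The condition "$j$-good and $\alpha=k$" fixes all the numbers in the definition of goodness, so it is expressible in GML by induction on $j$. Put $J=2^{2^m}$. The last condition of $\mathcal A_m$ can be replaced by $\bigvee_{k\le J}(\#\#\mathit{red}=k\wedge\#\mathit{blue}=k)$. Thus $\mathcal A_m$ is GML-definable.

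Fix an $m$-good tree $T$ with $\alpha=1$ and no red or blue vertices. Attach $P_i$ and $j$ blue leaves to its root, where $0\le i,j\le J$. The result is accepted iff $i=j$. By the replacement argument of Lemma 3, the trees $P_0,\dots,P_J$ satisfy pairwise different sets of subformulas of any equivalent $K^\#$ formula. That formula thus has at least $\log_2J=2^m$ subformulas.

For GML, let $T_{i,j}$ be $T$ with $i$ copies of $P_1$ and $j$ blue leaves attached to the root. For each $1\le i\le J$, some subformula $\#\psi\ge k$ must distinguish the roots of $T_{i,i}$ and $T_{i,i-1}$. At the root of $T_{i,j}$ we have $\#\psi=c+\varepsilon i+\varepsilon'j$, where $c$ and $\varepsilon,\varepsilon'\in\{0,1\}$ depend only on $\psi$. The subformula distinguishes the two roots only if $\varepsilon'=1$ and $c+(\varepsilon+1)i=k$. This holds for at most one $i$, so at least $J$ subformulas are needed. ∎

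By Theorem 1(a), every bounded GNN equivalent to $\mathcal A_m$ has size $2^{\Omega(m)}$. So the exponential blow-up in Corollary 1 is also necessary.

## 5 Complexity of Reasoning about Definability

It remains to decide whether the translations have succeeded. We use two published results.

- Eisenbrand and Shmonin [2006, Theorem 1]: if $P\subseteq\{-M,\dots,M\}^d$ with $M\ge1$ and $y\in P^*$, then $y\in P_0^*$ for some $P_0\subseteq P$ with $|P_0|\le2d\log_2(4dM)$.
- Benedikt, Lu and Tan [2026, Theorem 6.20 in the arXiv version]: deciding $[[\mathcal B]]\ne\emptyset$ is NEXPTIME-complete for ReLU GNNs $\mathcal B$ as in Definition 1, which they call outgoing-only and local.

**Theorem 4.** *Deciding whether a GNN is $K^\#$-definable is coNEXPTIME-complete. The same holds for definability in GML, FO or MSO. Hardness holds already for ReLU GNNs.*

*Proof. Membership.* By Lemma 3 and Theorems 1 and 2, definability fails iff some $\mathcal X$ has infinitely many classes. Here $\mathcal X$ ranges over the sets of $h$-trees for $K^\#$, and over the sets of $h$-forests for the other logics.

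The set $\mathcal X$ has infinitely many classes iff there are $f,g\in\mathcal X$ with
$$f\not\sim_hg\qquad\text{and}\qquad[\pi_f]_N=[\pi_g]_N. \tag{6}$$
One direction holds because there are finitely many truncated profiles. The other is Lemma 7(a).

Suppose that (6) has a solution. Prescribing the common truncated profile imposes exponentially many inequalities, with doubly exponential coefficients, on $\mathrm{Sep}(\mathcal X)$. By Lemmas 5(c) and 6, the resulting nonempty set contains a tuple with doubly exponential entries. Values record the number of vertices. So we may assume that $f$, $g$ and the forests of a separating context have at most $M$ vertices, with $M$ doubly exponential. By Lemma 1, the values of all their subtrees are bounded by $H_0M$.

By the Eisenbrand–Shmonin bound, each such forest has the same value as a forest made of copies of at most $k=2d\log_2(4dH_0M)$ of its trees. The multiplicities are at most $M$, since the vertex count is preserved. Apply this recursively to the children of the retained trees. (If $f$ and $g$ must be trees, start with their children.) Values are preserved and heights do not increase. With multiplicities in binary, the result has a description of length $O((k+1)^{L+1}(n+\log M))$, which is exponential.

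A nondeterministic machine guesses $h$, the labels of the context, and these descriptions. It computes all values bottom-up, and then checks separation and the equality in (6), in exponential time. Thus non-definability is in NEXPTIME.

*Hardness.* Given a ReLU GNN $\mathcal B$, take fresh propositions $\mathit{red}$ and $\mathit{blue}$. Let $\mathcal A$ accept a vertex iff some successor is accepted by $\mathcal B$ and $\#\#\mathit{red}=\#\mathit{blue}$. After the scaling of Section 2, acceptance by $\mathcal B$ is a test on an integer. So $\mathcal A$ can be built as a ReLU GNN in polynomial time.

If $[[\mathcal B]]=\emptyset$, then $[[\mathcal A]]=\emptyset$, which is definable in all four logics. Otherwise $\mathcal B$ accepts a tree $T$ without red or blue vertices. A root whose children are $T$, $P_i$ and $j$ blue leaves is accepted by $\mathcal A$ iff $i=j$. For any $K^\#$ formula, two of the trees $P_i$ satisfy the same subformulas, so the formula does not define $\mathcal A$. Hence $\mathcal A$ is not definable in $K^\#$ or GML, nor, by Theorem 2, in FO or MSO. ∎

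## 6 Related Work

The closest results are those of Nunn et al. [2024] and of Benedikt, Lu and Tan [2026]. The latter prove PSPACE-completeness of satisfiability for truncated ReLU with rational weights. Their translation for eventually constant activations goes through a set of feature vectors that can be exponentially large. Theorem 1(a) avoids this by working with bits, a device also used by Grohe [2024]. Benedikt, Lu and Tan also treat aggregation over predecessors and global readout, which we do not.

That ReLU is more expressive than eventually constant activations was shown by Benedikt, Lu and Tan and strengthened by Barceló et al. [2026]. These works exhibit separating networks. Theorems 1 and 4 decide whether a given network can be replaced by a bounded one, and construct the replacement. The coincidence of GML, FO and MSO on GNNs is known; see Barceló et al. [2020] and the survey by Kuusisto and Lutz [2026]. Our contribution there is the algorithm, the size bounds and the decision procedure.

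Several tools come from elsewhere. The relations $\sim_h$ are Myhill–Nerode congruences. Lemmas 5(a–c) and 6 and the short certificates of Section 5 follow the analysis of Presburger arithmetic with stars by Haase and Zetzsche [2019], which Benedikt, Lu and Tan applied to GNNs. Treating large numbers as infinite goes back to Karp and Miller [1969] and Rackoff [1978]. On patterns, $\oplus$ is the product of faces of a hyperplane arrangement; see Brown [2000].

Bergsträßer et al. [2024] decide monadic decomposability in linear arithmetic by testing whether an equivalence relation has finite index, which is close in spirit to our upper bound in Theorem 4. Definability problems between modal logics are studied by Kuijer et al. [2025] and by Jung and Kołodziejski [2025].

## 7 Conclusion and Outlook

We extended the translation from GNNs to $K^\#$ to every rational piecewise linear network that has an equivalent formula. We also determined the size of the formula, up to the polynomial in the exponent, and the complexity of recognising these networks.

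Three questions remain. The first is the exact exponent, between $2^{\Omega(n)}$ and $2^{\mathrm{poly}(n)}$. The second concerns undirected graphs, where a subtree also receives messages from its parent and Lemma 1 no longer applies. The third is separation: given two ReLU GNNs, can one decide whether some formula holds wherever the first accepts and fails wherever the second accepts?

## Appendix: Proof of Lemma 5

We use the following bound of Pottier [1991]. Let $D$ be an integer matrix with $r$ rows, in each of which the absolute values add up to at most $\varrho$. Then every nonnegative integer solution of $Dz=0$ is a sum of nonnegative integer solutions of $\ell_1$-norm at most $(1+\varrho)^r$.

**(a)** Write $x\in S^*$ as a finite sum $\sum_{i\in I}x_i$ with $x_i\in b_i+P_i^*\subseteq S$. The set $P=\bigcup_{i\in I}P_i$ has at most $(2\nu+1)^m$ elements. So $P=\bigcup_{i\in I_0}P_i$ for some $I_0\subseteq I$ of at most that size. Then
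$$x\in\sum_{i\in I_0}b_i+\big(P\cup\{b_i:i\in I\}\big)^*\subseteq S^*,$$
and the base vector and periods obey the stated bound.

**(b)** Apply the map to each base vector, and its linear part to each period.

**(c)** Let $x=b+\sum_{p\in P}\lambda_pp$ satisfy the inequalities, where $b+P^*\subseteq S$. Consider the system
$$\tau(w_i\cdot b-c_i)+\sum_{p\in P}\lambda_p(w_i\cdot p)-\mu_i=0\qquad(1\le i\le r) \tag{7}$$
in nonnegative integer unknowns $(\tau,\lambda,\mu)$. Its absolute row sums are at most $1+2mH\nu(2\nu+1)^m$. The point $x$ gives a solution with $\tau=1$. By Pottier's bound, this solution is a sum of solutions of $\ell_1$-norm at most $K$. Exactly one of them has $\tau=1$, and the others have $\tau=0$.

Map each summand to $\tau b+\sum_p\lambda_pp$. The summand with $\tau=1$ gives a vector $b'$, and the others give a set $P'$. All entries are bounded by $\nu K$. The set $b'+P'^*$ contains $x$, lies in $S$, and satisfies the inequalities.

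**(d)** Replacing $w_i$ by $-w_i$ where necessary, assume $w_i\cdot x\ge0$ for all $i$. Call $i$ *small* if $w_i\cdot x\le\theta$. Use (7) with all $c_i=0$. The point $x$ gives a solution with $\tau=1$ and $\mu_i=w_i\cdot x$, which we decompose as in (c).

At most $1+r\theta\le(r+1)\theta$ summands have $\tau\ne0$ or have $\mu_i\ne0$ for some small $i$. Together they contribute at most $(r+1)\theta K\le B\theta$ to each $\mu_i$. The remaining summands therefore add up to a solution $(0,\lambda',\mu')$ with $\mu_i'=0$ for small $i$ and $\mu_i'>0$ for all other $i$.

Put $\delta=\sum_p\lambda_p'p$. Then $w_i\cdot\delta=\mu_i'$ for all $i$, and $x+k\delta\in b+P^*\subseteq S$ for all $k\in\mathbb N$. ∎
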